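\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eG}{\varepsilon_{\nabla f}}
\newcommand{\eH}{\varepsilon_H}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deterministic Second-order Methods with Inexact Hessian and Gradient:\\
the Cost of Choosing a Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order methods leave a saddle point along a direction of negative curvature. When the gradient error exceeds the square of the curvature tolerance, the gradient estimate no longer tells which sign of that direction leads downhill. Known methods then use very accurate function values or flip a coin. We ask what can be done with neither. Suppose that the gradient and curvature tolerances are both $\epsilon$, and that function values, gradients and Hessians have error at most $\beta\epsilon$. With coin flips, $\mathcal O(\epsilon^{-3})$ queries suffice. We prove that for every small fixed $\beta>0$ the deterministic query complexity is $\exp(\epsilon^{-\Theta(\beta)})$, already in dimension polynomial in $1/\epsilon$. In contrast, if the Hessian is more accurate by a factor of order $\log(1/\epsilon)$, a deterministic trust region method needs only $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$ queries and no function values. This logarithmic factor is necessary up to $\log\log(1/\epsilon)$.
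\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}
\min_{x\in\mathbb R^d} f(x),
\end{equation}
where $f$ is smooth, possibly non-convex, and known only through estimates $h(x)$, $g(x)$ and $B(x)$ of its value, gradient and Hessian. The goal is a point whose gradient has norm at most $\eG$ and whose Hessian has no eigenvalue below $-\eH$.

Liu, Liu, Hsieh and Tao \cite{liu} study trust region \cite{cgt} and cubic regularization \cite{np} methods in this setting. Their gradient and Hessian errors are fixed fractions of $\eG$ and $\eH$, and the two tolerances are unrelated. One of their conditions is of a different kind: the function error must be at most $\varepsilon_h\|s\|^2$, where $s$ is the step and $\varepsilon_h$ is of order $\eH$. On a negative curvature step this is an accuracy of order $\eH^3$, for which their sampling bound asks for a batch of order $\eH^{-6}$.

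There is a reason to want such accuracy. Let $L_H$ be the Lipschitz constant of the Hessian. A step of length $\eH/L_H$ along negative curvature gains about $\eH^3/L_H^2$ from the quadratic term, while a gradient error $\varepsilon_g$ makes the linear term uncertain by $\varepsilon_g\eH/L_H$. If $\varepsilon_g\gg\eH^2/L_H$, the rule $\ip{g}{s}\le0$ may therefore pick the uphill sign. Accurate function values detect this, and a random sign cancels the linear term in expectation \cite{lw}. We ask what happens without these two devices.
\begin{quote}
\emph{If all three estimates have fixed accuracy, how many queries does a deterministic method need?}
\end{quote}
The Hessian estimate reveals the escape direction, so only one bit per step is missing. Our contributions are the following.
\begin{itemize}
\item We give a deterministic sign rule that uses no function values and loses only logarithmic factors. It allows a gradient error proportional to $\eG$ and needs a Hessian error smaller than $\eH$ by a logarithmic factor.
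\item We prove that this factor cannot be removed. If the errors are any fixed fraction of the tolerances, every deterministic method needs stretched exponentially many queries.
\item We give an upper bound of the same form. The stretching exponent is proportional to the relative error, up to absolute constants.
\end{itemize}

\subsection{Our results}
Let $\Delta$ bound the initial optimality gap, and put
\[
\kappa=L_H\eG/\eH^2,\qquad T=\Delta L_H^2/\eH^3 .
\]
The customary coupling $\eH=\sqrt{L_H\eG}$ is the case $\kappa=1$. We are interested in large $\kappa$. Let the errors in $h$, $g$ and $B$ be $\beta\eG^2/\eH$, $\beta\eG$ and $\beta\eH$. Random signs give $\mathcal O(T)$ queries in expectation. Under the mild condition \eqref{eq:nondeg} below, the deterministic complexity $N(\beta)$ satisfies
\begin{align*}
N(\beta)&=\mathcal O(T\log^2\kappa)&&\text{if }\ \beta\le \frac{1}{250\log_2\kappa}&&\text{(Theorem \ref{thm:dyadic})},\\
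\exp(\kappa^{c\beta})\le N(\beta)&\le T\exp(\kappa^{C\beta})&&\text{if }\ \frac{C_0\log\log\kappa}{\log\kappa}\le\beta\le c_0&&\text{(Theorems \ref{thm:look} and \ref{thm:lower})},
\end{align*}
where $c,C,c_0,C_0$ are positive absolute constants.

The abstract describes the case $\eG=\eH=\epsilon$ with all other problem constants equal to one. For another example, take $\eG=\eH^{2-\iota}$ with fixed $\iota\in(0,1]$. Then errors $\beta\eH^{3-2\iota}$, $\beta\eH^{2-\iota}$ and $\beta\eH$ already force superpolynomial complexity. Either a function error of order $\eH^3$ or a gradient error of order $\eH^2$ is enough to choose the sign, and the example shows that these two exponents cannot both be lowered.

\subsection{Related Work}
Xu, Roosta and Mahoney \cite{xu} allow an inexact Hessian, and Yao et al.\ \cite{yao} also allow an inexact gradient. Both use exact function values. Tripuraneni et al.\ \cite{trip} work at $\kappa=1$. For a trust region method with errors $\varepsilon_f,\varepsilon_g,\varepsilon_B$ in the three estimates, Cao, Berahas and Scheinberg \cite{cao} obtain second-order accuracy $\mathcal O(\varepsilon_f^{1/3}+\varepsilon_g^{1/2}+\varepsilon_B)$. Other methods take the sign from the gradient or its estimate \cite{cr,zhu}, or from two trial function values \cite{bbd}.

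Random signs appear in \cite{natasha,arj}. The closest work is that of Li and Wright \cite{lw}, who use them to decouple the two tolerances under general bounded errors and without function values. Theorem \ref{thm:dyadic} gives a deterministic guarantee of this kind, and Theorem \ref{thm:lower} shows that at their Hessian accuracy the coin is indispensable. We know of no earlier result in either direction.

Other separations between deterministic and randomized methods have different causes. Dragomir et al.\ \cite{drag} show that a deterministic method needs $\Omega(d)$ Hessian-vector products to leave a saddle, because the escape direction can be hidden. The results of \cite{jordan,guan} concern functions with less smoothness. Here the Hessian is Lipschitz, each query returns a full matrix, and the lower bound is superpolynomial in $d$. The lower bounds of \cite{shyam} for biased derivatives concern first-order stationarity and are polynomial.

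Our proofs borrow several tools. Integrating Hessian estimates to update a gradient estimate is done in \cite{arj}. Dyadic sums come from differential privacy \cite{dwork} and are applied to gradient differences in \cite{asi}. The sign rule is an instance of the method of conditional expectations \cite{as}. The look-ahead method combines Maurey's sampling argument \cite{pisier} with Carath\'eodory reduction, as used in cubature \cite{ll}. The lower bound uses a resisting oracle \cite{ny}, soft-max smoothing as in \cite{garg}, heavy paths \cite{st}, and the standard proof of the Carleson embedding inequality by a maximal function.

Section \ref{sec:prelim} states the assumptions and Section \ref{sec:basic} gives two subroutines. Sections \ref{sec:dyadic} and \ref{sec:look} present the two methods. Section \ref{sec:lower} presents the lower bound, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

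\section{Preliminary}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\log$ for the natural logarithm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{assumption}[Function]\label{as:f}
The gradient of $f$ is $L_{\nabla f}$-Lipschitz, its Hessian is $L_H$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Approximation]\label{as:o}
A query at $x$ returns $h(x)$, $g(x)$ and a symmetric matrix $B(x)$ with
\[
|h(x)-f(x)|\le\varepsilon_f,\qquad \|g(x)-\nabla f(x)\|\le\varepsilon_g,\qquad\|B(x)-\nabla^2f(x)\|\le\varepsilon_B .
\]
\end{assumption}

\begin{definition}[Optimality and complexity]
A point $x$ is \emph{optimal} if $\|\nabla f(x)\|\le\eG$ and $\lambda_{\min}(\nabla^2f(x))\ge-\eH$. An oracle is \emph{$\beta$-accurate} if Assumption \ref{as:o} holds with
\[
\varepsilon_f=\beta\eG^2/\eH,\qquad\varepsilon_g=\beta\eG,\qquad\varepsilon_B=\beta\eH .
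\]
We let $N(\beta)$ be the least $N$ such that, in every dimension, some deterministic algorithm returns an optimal point within $N$ queries for every such $f$ and every $\beta$-accurate oracle. The algorithm knows all parameters, and its output counts as a query.
\end{definition}

We assume $\kappa\ge4$ throughout. The lower bound also uses
\begin{equation}\label{eq:nondeg}
L_{\nabla f}\ge\sqrt{L_H\eG},\qquad \Delta\ge C_0\,\eG^2/\eH .
\end{equation}
The second inequality says that $T\ge C_0\kappa^2$. Theorems \ref{thm:look} and \ref{thm:lower} concern the range
\begin{equation}\label{eq:range}
C_0\frac{\log\log\kappa}{\log\kappa}\le\beta\le c_0,
\end{equation}
with $c_0$ sufficiently small and $C_0$ sufficiently large. In this range $\kappa$ exceeds any prescribed absolute constant, $\kappa^\beta\ge(\log\kappa)^{C_0}$, and $1/\beta\le\log\kappa$.

Replacing $f(x)$ by $L_H^2\eH^{-3}f(\eH x/L_H)$, we may assume
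\begin{equation}\label{eq:norm}
L_H=\eH=1,\qquad\eG=\kappa,\qquad\Delta=T .
\end{equation}
A $\beta$-accurate oracle then has errors $\beta\kappa^2$, $\beta\kappa$ and $\beta$. The algorithms, lemmas and proofs use these units.

\section{Basic step and Hessian integration}\label{sec:basic}
The subroutine $\textsc{Move}(x)$ computes a penalized trust region step
\begin{equation}\label{eq:sub}
a\in\mathop{\rm argmin}_{\|a\|\le1/\kappa}\ \ip{g(x)}{a}+\tfrac12\ip{a}{B(x)a}+\tfrac\kappa2\|a\|
\end{equation}
and sets $y=x+a$. If $\|a\|=1/\kappa$, it returns $(y,u)$ with $u=0$. Otherwise it queries $B(y)$. If $\lambda_{\min}(B(y))\ge-3/4$, the whole algorithm stops and outputs $y$. If not, the subroutine returns $(y,u)$, where $u$ is a unit eigenvector for $\lambda_{\min}(B(y))$.

\begin{lemma}\label{lem:move}
Let $\varepsilon_g\le\kappa/8$ and $\varepsilon_B\le1/4$. If $\textsc{Move}(x)$ stops, its output is optimal. Otherwise, for both $s=u$ and $s=-u$,
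\begin{equation}\label{eq:move}
f(y+s)\le f(x)+\ip{\nabla f(y)}{s}-\tfrac1{12}.
\end{equation}
\end{lemma}

With a random sign, the inner product in \eqref{eq:move} has mean zero, so the expected number of moves is at most $12T+1$. This is the mechanism of \cite{lw}. A deterministic method has to control the inner products, and we do so by integrating $B$ along chords of the path.

\begin{lemma}\label{lem:quad}
Let $\varepsilon_B\le\beta$. For any $y,z$, using $\lceil\|z-y\|/\beta\rceil$ queries one can compute a vector $Q(y,z)$ and a number $q(y,z)$ with
\begin{align*}
\|\nabla f(z)-\nabla f(y)-Q(y,z)\|&\le2\beta\|z-y\|,\\
|f(z)-f(y)-\ip{\nabla f(y)}{z-y}-q(y,z)|&\le\beta\|z-y\|^2 .
\end{align*}
\end{lemma}

\section{Trust region method with dyadic signs}\label{sec:dyadic}
In this section let
\[
J=\lfloor2\log_2\kappa\rfloor,\qquad n=2^J\in(\kappa^2/2,\kappa^2],\qquad\beta_0=1/(125J).
\]
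The method runs in epochs of $n$ moves. A \emph{dyadic interval} is a set of integers $[i2^j,(i+1)2^j)\subseteq[0,n)$. We give the interval $[0,n)$ the weight $w_I=1/50$ and all other dyadic intervals the weight $w_I=2\beta_0$. For a set $I$ of indices, write $S_I=\sum_{k\in I}s_k$. For $k\ge1$, let $b_k$ be the largest power of two that divides $k$.

\begin{algorithm}[h]
\caption{One epoch of the method with dyadic signs}\label{alg:dyadic}
\begin{algorithmic}[1]
\Require $x_0$, the end point of the previous epoch ($x_0=0$ in the first epoch)
\For{$k=0,\dots,n-1$}
\State $(y_k,u_k)=\textsc{Move}(x_k)$
\State $v_k=g(y_0)$ if $k=0$, and $v_k=v_{k-b_k}+Q(y_{k-b_k},y_k)$ otherwise \Comment{Lemma \ref{lem:quad} with $\beta_0$}
\State Choose $s_k\in\{u_k,-u_k\}$ with $\ip{v_k+2\sum_{I\ni k}w_IS_{I\cap[0,k)}}{s_k}\le0$ \Comment{$I$ dyadic}
\State $x_{k+1}=y_k+s_k$
\EndFor
\end{algorithmic}
\end{algorithm}

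\subsection{Bound on the accumulated gradient error}
The estimate $v_k$ is carried from $y_0$ to $y_k$ along at most $J$ chords. It need not be more accurate than $g(y_k)$. Its advantage is that each part of its error stays fixed over a dyadic interval of steps, and so meets only the sum of those steps.

\begin{lemma}\label{lem:err}
If $\varepsilon_g\le\kappa/40$ and $\varepsilon_B\le\beta_0$, then in every completed epoch
\[
\sum_{k<n}\ip{\nabla f(y_k)-v_k}{s_k}\le\sum_{I\ \rm dyadic}w_I\|S_I\|^2+\frac{\beta_0Jn}{2}+\frac n{64}.
\]
\end{lemma}

\subsection{Convergence and query complexity}
The sign rule controls the sum of $\sum_k\ip{v_k}{s_k}$ and $\sum_Iw_I\|S_I\|^2$. Each of the $J$ scales costs $\mathcal O(\beta_0)$ per move, which is the source of the logarithm in the Hessian accuracy.

\begin{theorem}\label{thm:dyadic}
Suppose that Assumptions \ref{as:f} and \ref{as:o} hold with
\[
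\varepsilon_g\le\frac{\eG}{40},\qquad\varepsilon_B\le\frac{\eH}{250\log_2\kappa}.
\]
Then repeating Algorithm \ref{alg:dyadic} returns an optimal point after $\mathcal O((T+\kappa^2)\log^2\kappa)$ queries. No function values are used.
\end{theorem}

Under sub-sampling, this Hessian accuracy multiplies the Hessian batch of \cite{liu} by $\mathcal O(\log^2\kappa)$, and the function batch disappears. Unlike the methods of \cite{liu}, ours needs to know $L_H$.

\section{Trust region method with look-ahead}\label{sec:look}
With a larger $\beta$ we can afford only about $1/\beta$ scales. They must then be far apart, and between two scales we follow all choices of signs. For $\beta$ in the range \eqref{eq:range}, let
\[
J=\lfloor1/(600\beta)\rfloor,\qquad m=\lfloor\kappa^{2/J}\rfloor,\qquad n_j=m^j,\qquad K=3\lceil(J\kappa)^2\rceil .
\]

\begin{definition}
For $0\le j\le J$, a \emph{cloud of level $j$ at $x$} is the law of a pair $(Y,M)$ of vectors, with at most $K$ atoms, such that
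\begin{enumerate}
\item[(a)] $\E M=0$ and $\E\|M\|^2\le n_j$;
\item[(b)] $\|Y-x-M\|\le(1+j/J)n_j/\kappa$ and $\|Y-x\|\le2n_j$ at every atom;
\item[(c)] $\E f(Y)\le f(x)-(\tfrac1{12}-24j\beta)n_j$.
\end{enumerate}
\end{definition}

A cloud is an explicit weighted list that stands in for $n_j$ moves with random signs. We build one by composing $m$ clouds of the previous level and thinning the result. At the top level the decrease is large enough to identify a single good atom.

\begin{lemma}\label{lem:cloud}
With a $\beta$-accurate oracle and $\exp(\mathcal O(Jm\log\kappa))$ queries, a deterministic procedure finds either an optimal point or a cloud of level $J$ at a given $x$.
\end{lemma}

\begin{theorem}\label{thm:look}
If \eqref{eq:range} holds and $T\ge1$, then $N(\beta)\le T\exp(\kappa^{C\beta})$. No function values are used.
\end{theorem}

\section{Lower bound for deterministic methods}\label{sec:lower}
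The hard function is a binary tree of saddles, which the oracle grows in response to the queries. A convex term keeps the gradient large at the bottom of every path that has been revealed. This term has to be revised as the tree grows, also at points that were queried earlier. Spreading it over $J$ scales makes the total revision as small as $\mathcal O(1/J)$.

\subsection{The hard functions}
Let $J\ge1$ and $m$ be integers, with $m$ larger than a suitable absolute constant. Put
\[
n=m^{J+1},\qquad D=\lfloor10^{-7}m\rfloor,\qquad R=70\sqrt n,\qquad d=n^5,\qquad\tau=n^{-6},\qquad\mu=1/(2n^2).
\]
A \emph{tree} $\Gamma$ is a rooted tree of depth at most $n$ with at most $2^D$ nodes, in which each node has zero or two children. Each node $v$ carries a unit vector $u_v\in\mathbb R^d$, and $|\ip{u_v}{u_w}|\le\mu$ for $v\ne w$. Write $x_v=\ip{u_v}{x}$. For the two edges $e$ from a node $v$ to its children, put $x_e=x_v$ and $x_e=-x_v$, respectively. Let $P_v$ be the set of edges from the root to $v$. With $\Phi(t)=\sqrt{1+t^2}-1$, define
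\[
\ell_v(x)=\sum_{e\in P_v}(4x_e-2)+\Phi(x_v),\qquad W(x)=\tau\log\sum_{v\in\Gamma}\exp(\ell_v(x)/\tau).
\]

At each internal node, the edge to the child with the larger subtree is \emph{heavy} and the other edge is \emph{light}. Ties go to the first child. A light edge at least halves the size of the subtree, so
\begin{equation}\label{eq:light}
\text{a downward path contains at most $D$ light edges.}
\end{equation}
The heavy edges form disjoint maximal downward paths, called \emph{heavy paths}. For $1\le j\le J$, a \emph{block of level $j$} is a downward path of $m^j$ heavy edges that starts at a depth divisible by $m^j$. Blocks of one level are edge-disjoint. For a block $I$, let $\bar x_I=|I|^{-1}\sum_{e\in I}x_e$, and call $I$ \emph{active at $x$} if $\bar x_I>1/8$.

Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,1/8]$, $0\le\psi''\le1$ everywhere, and $\psi''=1$ on $[1/4,\infty)$. Summing over the blocks of all levels, define
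\[
p(x)=\frac{4000}{J}\sum_I|I|\,\psi(\bar x_I),\qquad G(x)=\frac{\|x\|^2}{20}+p(x)-W(x).
\]
Finally, fix a smooth $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, and a smooth convex $\omega$ with $\omega=0$ on $[0,1]$ and $\omega'=1$ on $[2,\infty)$. For a large absolute constant $A$, set
\[
F_\Gamma(x)=\chi(\|x\|/R)\,G(x)+AR^2\,\omega(\|x\|/R).
\]

\begin{lemma}\label{lem:basic}
For every tree $\Gamma$ and every $\|x\|\le3R$:
\begin{enumerate}
\item[(i)] at most $n^2/3$ nodes have $|x_v|>1/8$, and the blocks active at $x$ have total length at most $n^2$;
\item[(ii)] $\|\nabla W(x)\|\le5\sqrt n$, $\|\nabla^2p(x)\|\le6000$, $|G(x)|\le CR^2$ and $\|\nabla G(x)\|\le CR$.
\end{enumerate}
Moreover, on all of $\mathbb R^d$ the gradient of $F_\Gamma$ is $n^8$-Lipschitz, its Hessian is $n^{14}$-Lipschitz, and $F_\Gamma(0)-\inf F_\Gamma\le Cn$.
\end{lemma}

The next lemma says that a solution must have a large coordinate at a leaf that can still be extended.

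\begin{lemma}\label{lem:noopt}
Suppose that $\|x\|\ge R$, or that $|x_v|\le1/8$ for every leaf $v$ of depth less than $n$. Then
\[
\|\nabla F_\Gamma(x)\|>\sqrt n\qquad\text{or}\qquad\lambda_{\min}(\nabla^2F_\Gamma(x))<-1/10 .
\]
\end{lemma}

The key property is that later growth of the tree hardly changes earlier answers, however often the heavy edges switch.

\begin{lemma}\label{lem:stable}
Let the tree $\Gamma'$ be obtained from the tree $\Gamma$ by repeatedly giving children to leaves. Let $\|x\|\le3R$, and suppose that $|x_v|\le1/8$ for every node $v$ that is new or has new children. Then $E=F_{\Gamma'}-F_\Gamma$ satisfies
\[
|E(x)|\le C_1n/J,\qquad\|\nabla E(x)\|\le C_1\sqrt n/J,\qquad\|\nabla^2E(x)\|\le C_1/J,
\]
where $C_1\ge1$ is an absolute constant.
\end{lemma}

\subsection{Query complexity}
\begin{theorem}\label{thm:lower}
Suppose that \eqref{eq:nondeg} and \eqref{eq:range} hold. There is a dimension $d\le\kappa^{1/4}$ with the following property. For every deterministic algorithm there are a function on $\mathbb R^d$ satisfying Assumption \ref{as:f} and a $\beta$-accurate oracle such that none of the first $\exp(\kappa^{c\beta})$ queries is optimal. In particular, $N(\beta)\ge\exp(\kappa^{c\beta})$.
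\end{theorem}

Near saddle points, Liu et al.\ compute $h$ and $g$ from the same sample, so that $g=\nabla h$. Such consistency does not by itself avoid the bound. Each answer of our oracle consists of the value and derivatives of one function satisfying Assumption \ref{as:f}, and the proof is unchanged if the algorithm is handed that whole function. The theorem concerns guarantees that rest on the error bounds alone. It does not exclude an analysis that uses the randomness of the samples.

Running a randomized algorithm on all of its seeds, and querying all outputs, gives a deterministic algorithm. Hence a few coin flips are not enough either.

\begin{corollary}
Under the conditions of Theorem \ref{thm:lower}, suppose that an algorithm uses at most $b$ random bits and $N$ queries, and succeeds with positive probability on every instance. Then $b\log2+\log N\ge\kappa^{c\beta}$.
\end{corollary}

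\section{Conclusion}\label{sec:concl}
With estimates of fixed accuracy, the sign of the negative curvature step separates deterministic from randomized methods. A logarithmic gain in Hessian accuracy removes the separation up to logarithmic factors, and without it the cost is stretched exponential. We have not determined the complexity for $\beta$ between $1/\log\kappa$ and $\log\log\kappa/\log\kappa$, nor for function errors between $\eH^3/L_H^2$ and $\eG^2/\eH$. We have made no attempt to optimize the constants, and the lower bound is asymptotic.

\appendix
\section{Proofs for the subroutines}
\textbf{Proof of Lemma \ref{lem:move}}
\begin{proof}
The minimum in \eqref{eq:sub} is at most zero. By Taylor's theorem and $\kappa\ge4$,
\[
f(y)-f(x)\le\Big(-\frac\kappa2+\frac\kappa8+\frac1{8\kappa}+\frac1{6\kappa^2}\Big)\|a\|\le-\frac\kappa4\|a\| .
\]
If $\|a\|=1/\kappa$, this gives \eqref{eq:move} with $s=0$. Otherwise $a$ is an interior minimizer, so $\|g(x)+B(x)a\|\le\kappa/2$ and
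\[
\|\nabla f(y)\|\le\frac\kappa2+\frac\kappa8+\frac1{4\kappa}+\frac1{2\kappa^2}\le\kappa .
\]
If $\lambda_{\min}(B(y))\ge-3/4$, then $\lambda_{\min}(\nabla^2f(y))\ge-1$ and $y$ is optimal. If not, then $\ip{u}{\nabla^2f(y)u}\le-1/2$. Hence $f(y+s)\le f(y)+\ip{\nabla f(y)}{s}-\frac14+\frac16$, and $f(y)\le f(x)$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:quad}}
\begin{proof}
Let $w=z-y$; the case $w=0$ is trivial. Cut $[0,1]$ into $\lceil\|w\|/\beta\rceil$ equal pieces. On the piece with left end $t_i$, put $\hat B(t)=B(y+t_iw)$. Then $\|\hat B(t)-\nabla^2f(y+tw)\|\le2\beta$. Define
\[
Q=\int_0^1\hat B(t)w\,dt,\qquad q=\int_0^1(1-t)\ip{w}{\hat B(t)w}\,dt .
\]
Both bounds follow from Taylor's formula with integral remainder.
\end{proof}

\section{Proofs for dyadic signs}
\textbf{Proof of Lemma \ref{lem:err}}
\begin{proof}
Let $\delta_k=\nabla f(y_k)-v_k$. For $1\le i<n$, let $\xi_i=\delta_i-\delta_{i-b_i}$, $I_i^-=[i-b_i,i)$ and $I_i^+=[i,i+b_i)$. As $i$ varies, the intervals $I_i^\pm$ run exactly once through the dyadic intervals other than $[0,n)$. Also $\sum_{i=1}^{n-1}b_i=Jn/2$.

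The map $k\mapsto k-b_k$ clears the lowest nonzero binary digit of $k$. Its orbit from $k$ contains $i\ge1$ exactly when $k\in I_i^+$. Thus $\delta_k=\delta_0+\sum_{i:\,k\in I_i^+}\xi_i$, and
\[
\sum_{k<n}\ip{\delta_k}{s_k}=\ip{\delta_0}{S_{[0,n)}}+\sum_{i=1}^{n-1}\ip{\xi_i}{S_{I_i^+}} .
\]
The vector $y_i-y_{i-b_i}$ is the sum of $S_{I_i^-}$ and $b_i$ steps of the form \eqref{eq:sub}. These steps have total length at most $b_i/\kappa\le\sqrt{b_i}$. By Lemma \ref{lem:quad},
\[
\ip{\xi_i}{S_{I_i^+}}\le2\beta_0\big(\|S_{I_i^-}\|+\sqrt{b_i}\big)\|S_{I_i^+}\|\le2\beta_0\big(\|S_{I_i^-}\|^2+\|S_{I_i^+}\|^2\big)+\beta_0b_i .
\]
Finally, $\ip{\delta_0}{S_{[0,n)}}\le\frac1{50}\|S_{[0,n)}\|^2+\frac{25}2\varepsilon_g^2$, and $\frac{25}2\varepsilon_g^2\le\kappa^2/128\le n/64$. Adding these bounds proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:dyadic}}
\begin{proof}
The hypothesis gives $\varepsilon_B\le\beta_0$, so Lemmas \ref{lem:move}--\ref{lem:err} apply. In a completed epoch, let
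\[
\Psi_k=\sum_{i<k}\ip{v_i}{s_i}+\sum_Iw_I\|S_{I\cap[0,k)}\|^2 .
\]
Then $\Psi_0=0$, and the sign rule gives $\Psi_{k+1}-\Psi_k\le\sum_{I\ni k}w_I\|s_k\|^2\le2\beta_0J+\frac1{50}$. Sum \eqref{eq:move} over the epoch, and use Lemma \ref{lem:err} and $\beta_0J=1/125$:
\[
f(x_n)-f(x_0)\le-\frac n{12}+\Psi_n+\frac{\beta_0Jn}2+\frac n{64}\le n\Big(-\frac1{12}+\frac1{50}+\frac1{50}+\frac1{64}\Big)\le-\frac n{40}.
\]
So at most $40T/n$ epochs are completed, and by Lemma \ref{lem:move} the method stops at an optimal point. Since $\|y_i-y_{i-b_i}\|\le2b_i$, an epoch uses at most $2n+1+\sum_i(1+2b_i/\beta_0)=\mathcal O(nJ^2)$ queries. The total is $\mathcal O((T+n)J^2)$.
\end{proof}

\section{Proofs for look-ahead}
By \eqref{eq:range}, we have $1\le J\le\log\kappa$ and $2J\le\kappa^{2/J}\le\kappa^{2400\beta}$. Bernoulli's inequality then gives $\kappa^2/2\le n_J\le\kappa^2$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:cloud}}
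\begin{proof}
If any call of \textsc{Move} stops, we are done. Assume that none does. At level $0$, let $(y,u)=\textsc{Move}(x)$, let $M=\pm u$ with equal weights, and let $Y=y+M$. This is a cloud by Lemma \ref{lem:move}. Now let $j\ge1$.

\emph{Composition.} Put $Y_0=x$. For $i=1,\dots,m$, let the conditional law of $(Y_i,M_i)$ given the past be the cloud of level $j-1$ computed at $Y_{i-1}$. Let $\nu_0$ be the law of $(Y,M)=(Y_m,\sum_iM_i)$. It has at most $K^m$ atoms and takes at most $K^m$ recursive calls. The $M_i$ are martingale differences, so $\nu_0$ satisfies (a). Adding the bounds of level $j-1$ gives $\|Y-x\|\le2n_j$ and
\begin{equation}\label{eq:comp}
\|Y-x-M\|\le\Big(1+\frac{j-1}J\Big)\frac{n_j}\kappa,\qquad\E_{\nu_0}f(Y)\le f(x)-\Big(\frac1{12}-24(j-1)\beta\Big)n_j .
\end{equation}
For every atom, compute $\hat f(Y)=\ip{g(x)}{Y-x}+q(x,Y)$. With $\delta=\nabla f(x)-g(x)$, Lemma \ref{lem:quad} gives
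\begin{equation}\label{eq:fhat}
|f(Y)-f(x)-\hat f(Y)-\ip{\delta}{Y-x}|\le\beta\|Y-x\|^2,\qquad\|\delta\|\le\beta\kappa .
\end{equation}

\emph{Thinning.} Consider the laws on these atoms under which $\|M\|^2$ and $\hat f(Y)$ have the same means as under $\nu_0$. They form a polytope cut out of the nonnegative orthant by three equations, so each vertex has at most three atoms. Write $\nu_0$ as a mixture of vertices. For a vertex drawn from this mixture, its mean of $M$ is a random vector with expectation zero and squared norm at most $n_j$. The average of $K/3$ independent draws therefore has expected squared norm at most $3n_j/K$. Hence some average $\nu$ of $K/3$ vertices satisfies
\[
\|\E_\nu M\|\le\sqrt{3n_j/K}\le n_j/(J\kappa).
\]
Such a $\nu$ is found by a finite search that makes no queries.

Under both $\nu_0$ and $\nu$, \eqref{eq:comp} and $n_j\le\kappa^2$ give $\|\E(Y-x)\|\le3n_j/\kappa$ and $\E\|Y-x\|^2\le9n_j$. By \eqref{eq:fhat}, under both laws $|\E[f(Y)-f(x)-\hat f(Y)]|\le12\beta n_j$. The means of $\hat f(Y)$ agree, so $\E_\nu f(Y)\le\E_{\nu_0}f(Y)+24\beta n_j$, which is (c). Replacing $M$ by $M-\E_\nu M$ gives (a) and (b).

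\emph{Cost.} The number $N_j$ of queries satisfies $N_0\le2$ and $N_j\le K^m(N_{j-1}+2\kappa^2/\beta+2)$. Thus $\log N_J=\mathcal O(Jm\log\kappa)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:look}}
\begin{proof}
Let $n=n_J$, and compute a cloud of level $J$ at the current point $x$. By (a) and (b), $\E\|Y-x\|^2\le9n$. By (c), $\E f(Y)\le f(x)-n/24$. Put $\rho(Y)=\beta\kappa\|Y-x\|+\beta\|Y-x\|^2$, and move to an atom $Y^*$ that minimizes $\hat f+\rho$. Using \eqref{eq:fhat} twice and $\kappa\le\sqrt{2n}$, we get
\[
f(Y^*)-f(x)\le\E[\hat f(Y)+\rho(Y)]\le\E[f(Y)-f(x)+2\rho(Y)]\le-\frac n{24}+27\beta n\le-\frac n{48}
\]
when $c_0\le1/1296$. So an optimal point is found within $48T/n+1$ rounds. Since $m\le\kappa^{2400\beta}$ and $J\log\kappa\le\kappa^\beta$, Lemma \ref{lem:cloud} gives the bound.
\end{proof}

\section{Proofs for the lower bound}
We use throughout that $m$ is large and that $J\le\log_2n$. By Gershgorin's theorem, the Gram matrix of at most $n^2$ node vectors has its eigenvalues in $[\frac12,\frac32]$. So for every set $V$ of at most $n^2$ nodes,
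\begin{equation}\label{eq:rip}
\sum_{v\in V}x_v^2\le\tfrac32\|x\|^2,\qquad\tfrac12\sum_{v\in V}\alpha_v^2\le\Big\|\sum_{v\in V}\alpha_vu_v\Big\|^2\le\tfrac32\sum_{v\in V}\alpha_v^2 .
\end{equation}
Distinct heavy edges leave distinct nodes, and so do distinct edges of a downward path. Hence the first inequality also applies to such sets of edges.

Let $\pi_v=\exp((\ell_v(x)-W(x))/\tau)$, which is a probability distribution on the nodes. Writing $\partial$ for the derivative along a unit vector $z$, we have
\begin{align}
\partial W&=\E_\pi\partial\ell,\qquad\partial^2W=\E_\pi\partial^2\ell+\tau^{-1}{\rm Var}_\pi(\partial\ell),\label{eq:W}\\
\partial^3W&=\E_\pi\partial^3\ell+3\tau^{-1}{\rm Cov}_\pi(\partial\ell,\partial^2\ell)+\tau^{-2}\E_\pi(\partial\ell-\E_\pi\partial\ell)^3,\label{eq:W3}\\
\partial^kp&=\frac{4000}J\sum_{I\ \text{active}}\psi^{(k)}(\bar x_I)\,|I|\,\bar z_I^{\,k}.\label{eq:p}
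\end{align}
Also $0\le\Phi(t)\le|t|$, $\Phi''(t)=(1+t^2)^{-3/2}$, and the first three derivatives of $\Phi$ are bounded by $1$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:basic}}
\begin{proof}
(i) An active block has $\sum_{e\in I}x_e^2>|I|/64$. Suppose that the active blocks of one level had total length above $864R^2$. Then some of them would have total length in $(864R^2,864R^2+n]$, which is at most $n^2$. The sum of $x_e^2$ over them would exceed $\frac32(3R)^2$, contrary to \eqref{eq:rip}. So all levels together have length at most $864JR^2\le n^2$. In the same way, at most $864R^2\le n^2/3$ nodes have $|x_v|>1/8$.

(ii) By \eqref{eq:rip}, $\|\nabla\ell_v\|^2\le\frac32(16n+1)\le25n$, so $\|\nabla W\|\le5\sqrt n$. For each level, (i) and \eqref{eq:rip} give $\sum_{I\ \text{active}}|I|\bar z_I^2\le\frac32$. Since $|\bar z_I|\le1$, \eqref{eq:p} gives $0\le\partial^2p\le6000$ and $|\partial^3p|\le C$ on the ball of radius $3R$. We also have $p(0)=0$, $\nabla p(0)=0$ and $0\le W(0)\le\tau D$. The bounds on $G$ and $\nabla G$ follow by integration.

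By \eqref{eq:W} and \eqref{eq:W3}, $|\partial^2W|\le Cn^7$ and $|\partial^3W|\le Cn^{27/2}$. For $k=1,2,3$, the $k$th derivatives of $\chi(\|x\|/R)$ and $\omega(\|x\|/R)$ have norm at most $CR^{-k}$. The product rule now gives the two Lipschitz bounds. Finally, $F_\Gamma(0)\le0$ and $F_\Gamma\ge-CR^2$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:noopt}}
\begin{proof}
Write $F=F_\Gamma$. For all $t$ we have $t\psi'(t)\ge\psi'(t)/8\ge0$ and $\psi'(t)\ge t-1/4$. In particular $\ip{\nabla p(x)}{x}\ge0$.

If $\|x\|\ge2R$, Lemma \ref{lem:basic}(ii) gives $\|\nabla F(x)\|\ge AR-CR>\sqrt n$, provided $A$ is large enough. If $R\le\|x\|<2R$, the radial derivative of $F$ is at least $R/10-5\sqrt n=2\sqrt n$. So assume $\|x\|<R$, where $F=G$. Let $v$ maximize $\ell_v(x)$. There are three cases.

\emph{Case 1: $v$ has depth $n$.} We have $\ell_v(x)\ge\ell_{\rm root}(x)\ge0$ and $\Phi(x_v)\le R$, so $\sum_{e\in P_v}x_e\ge n/2-R/4$. Fix a level $j$, and cut $P_v$ into consecutive pieces of length $m^j$. By \eqref{eq:light}, all but at most $D$ pieces are blocks. The exceptional pieces have at most $Dm^J\le10^{-7}n$ edges. By Cauchy--Schwarz and \eqref{eq:rip}, the sum of $x_e$ over them is at most $(\frac32\cdot10^{-7}n)^{1/2}R\le0.03n$. Summing over the blocks of level $j$ in $P_v$,
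\[
\sum_I|I|\psi'(\bar x_I)\ge\sum_I|I|(\bar x_I-\tfrac14)\ge\frac n2-\frac R4-0.03n-\frac n4\ge\frac n5 .
\]
This holds at every level, so $\ip{\nabla p(x)}{x}\ge4000\cdot\frac18\cdot\frac n5=100n$. Therefore
\[
\ip{\nabla F(x)}{x}\ge\frac{\|x\|^2}{10}-5\sqrt n\|x\|+100n>\sqrt n\|x\|,
\]
because $t^2/10-6t+100>0$ for all $t$. Hence $\|\nabla F(x)\|>\sqrt n$.

\emph{Case 2: $\pi_v\le0.9$.} Let $w\ne w'$ be nodes, and let $o$ be their deepest common ancestor, which may be one of them. The coefficients of $u_o$ in $\nabla\ell_w$ and $\nabla\ell_{w'}$ are either $4$ and $-4$, or $\pm4$ and $\Phi'(x_o)$. They differ by at least $3$, so $\|\nabla\ell_w-\nabla\ell_{w'}\|^2\ge9/2$ by \eqref{eq:rip}. Since $\sum_w\pi_w^2\le\pi_v\le0.9$, the covariance matrix of $\nabla\ell$ under $\pi$ has trace
\[
\tfrac12\sum_{w,w'}\pi_w\pi_{w'}\|\nabla\ell_w-\nabla\ell_{w'}\|^2\ge\tfrac15 .
\]
Each $\ell_w$ is convex, so \eqref{eq:W} gives $\lambda_{\max}(\nabla^2W(x))\ge1/(5d\tau)=n/5$. Thus $\lambda_{\min}(\nabla^2F(x))\le0.1+6000-n/5<-0.1$.

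\emph{Case 3: $v$ has depth less than $n$ and $\pi_v>0.9$.} Suppose that $|x_v|>1$. Then $v$ is not a leaf, by the hypothesis. The child $w$ reached by the edge with $x_e=|x_v|$ has $\ell_w(x)-\ell_v(x)\ge3|x_v|-2>0$, a contradiction. So $|x_v|\le1$. Take $z=u_v$. By \eqref{eq:W}, $\partial^2W\ge0.9\cdot2^{-3/2}>0.3$.

At each level, at most one block contains an edge from $v$ to a child, and that block has $|I|\bar z_I^2\le|I|(|I|^{-1}+\mu)^2\le4/m$. The other active blocks contribute at most $n^2\mu^2\le1/m$ in total. By \eqref{eq:p}, $\partial^2p\le20000/m$. Hence $\partial^2F\le0.1+20000/m-0.3<-0.1$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:stable}}
\begin{proof}
By the hypothesis, $|x_e|\le1/8$ for every new edge $e$.

\emph{The change in $W$.} Let $w$ be a new node and $v$ its deepest old ancestor. Each edge between them has $4x_e-2\le-3/2$, and $\Phi(x_w)\le1/8$. So $\ell_w(x)\le\ell_v(x)-1$. Under the distribution $\pi$ of $\Gamma'$, the new nodes therefore have total mass at most $2^D\exp(-1/\tau)\le\exp(-n)$. Conditioned on the old nodes, this distribution is that of $\Gamma$. By the definition of $W$ and \eqref{eq:W}, the value, gradient and Hessian of $W$ at $x$ change by at most $Cn^7\exp(-n)\le1/J$.

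\emph{The change in $p$.} Blocks common to both trees cancel. Among the blocks active at $x$, let $\mathcal B$ consist of those of $\Gamma$ only, and $\mathcal B'$ of those of $\Gamma'$ only. We claim that each of these families has at most $D+1$ blocks of each level on each heavy path of its own tree.

A block in $\mathcal B$ contains an edge that is light in $\Gamma'$, so for $\mathcal B$ the claim follows from \eqref{eq:light} in $\Gamma'$. A block in $\mathcal B'$ is active, so it contains an old edge. The old edges of a heavy path of $\Gamma'$ form an initial segment. Hence at each level at most one block on this path has both old and new edges. Every other block in $\mathcal B'$ consists of old edges, and one of them is light in $\Gamma$. The claim follows from \eqref{eq:light} in $\Gamma$.

Now fix one of the two families and one heavy path. Let $\mathcal C$ be the set of blocks of the family on that path. Index the edges by the depth of their upper ends, so that blocks become $m$-adic intervals in $[0,n)$. For $I\in\mathcal C$ of level $j$, let $I^\circ$ be the part of $I$ that is not covered by blocks of $\mathcal C$ of lower level. By the claim, the covered part has size at most $2(D+1)m^{j-1}\le|I|/2$. The sets $I^\circ$ are pairwise disjoint.

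Let $z$ be a unit vector. Put $\zeta_e=z_e$ on the union of $\mathcal C$ and $\zeta_e=0$ elsewhere in $[0,n)$. Let $\zeta_e^*$ be the largest absolute value of a mean of $\zeta$ over an $m$-adic interval containing $e$. Doob's $L^2$ maximal inequality gives $\sum_e(\zeta_e^*)^2\le4\sum_e\zeta_e^2$. Therefore
\[
\sum_{I\in\mathcal C}|I|\bar z_I^2\le2\sum_{I\in\mathcal C}\sum_{e\in I^\circ}(\zeta_e^*)^2\le8\sum_e\zeta_e^2 .
\]
Sum over the heavy paths. By Lemma \ref{lem:basic}(i) and \eqref{eq:rip}, the sum of $|I|\bar z_I^2$ over either family is at most $12$. Since $0\le\psi''\le1$, \eqref{eq:p} gives
\[
\|\nabla^2(p_{\Gamma'}-p_\Gamma)(x)\|\le48000/J .
\]

The hypothesis of the lemma also holds at $tx$ for $0\le t\le1$, so this bound holds on the whole segment from $0$ to $x$. Both functions $p$ vanish near $0$. By integration, their gradients at $x$ differ by at most $CR/J$ and their values by at most $CR^2/J$. Since $E=\chi(\|\cdot\|/R)(G_{\Gamma'}-G_\Gamma)$, the product rule completes the proof.
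\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Choose
\[
J=\lceil10C_1/\beta\rceil,\qquad m=\lfloor\kappa^{1/(20(J+1))}\rfloor,\qquad N=\lfloor2^D/n^2\rfloor .
\]
Then $n\le\kappa^{1/20}$ and $d\le\kappa^{1/4}$. By \eqref{eq:range} with $C_0$ large, $m\ge\kappa^{2c\beta}\ge\log^2\kappa$ for an absolute constant $c>0$. In particular $m$ is as large as required, and $N\ge\exp(\sqrt m)\ge\exp(\kappa^{c\beta})$.

\emph{The oracle.} We first work in the coordinates of $F_\Gamma$. Start with the tree that consists of a root. A repeated query receives its earlier answer. On a new query $x$ with $\|x\|\le3R$, give two children to every leaf $v$ of depth less than $n$ with $|x_v|>1/8$. If $\|x\|>3R$, leave the tree unchanged. In both cases, answer with the value, gradient and Hessian of $F_\Gamma$ at $x$, where $\Gamma$ is the resulting tree.

The vectors of new nodes are chosen one at a time. We require $|\ip{u}{y}|\le\mu\|y\|$ whenever $y$ is an existing node vector or one of the queries so far, including the current one. By Lemma \ref{lem:basic}(i), a query adds at most $2n^2/3$ nodes. So during the first $N$ queries the tree has at most $2^D$ nodes, and there are at most $2^{D+1}$ such vectors $y$. A uniformly random unit vector violates the requirement for a given $y$ with probability at most $2\exp(-d\mu^2/2)=2\exp(-n/8)$ \cite[Lemma 2.2]{ball}. Since $2^{D+2}\exp(-n/8)<1$, a suitable vector always exists.

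\emph{Consistency.} Let $\Gamma'$ be the tree after $N$ queries, or after the last query if the algorithm stops earlier. Let $x$ be a query that was answered with the tree $\Gamma$. If $\|x\|>3R$, the answer is exact for $F_{\Gamma'}$, and Lemma \ref{lem:noopt} applies.

If $\|x\|\le3R$, every node created at this query or later has $|x_v|\le3R\mu\le1/8$. Hence, by the growth rule, every leaf of $\Gamma$ of depth less than $n$ has $|x_v|\le1/8$ as well. So Lemma \ref{lem:stable} applies to $\Gamma$ and $\Gamma'$ at $x$, and Lemma \ref{lem:noopt} applies to $\Gamma'$ at $x$.

Thus every answer is accurate for $F_{\Gamma'}$ up to the errors in Lemma \ref{lem:stable}, and every query satisfies the conclusion of Lemma \ref{lem:noopt} for $F_{\Gamma'}$. At points that were not queried, let the oracle be exact.

\emph{Scaling.} Put $r=\kappa/(10\sqrt n)$ and $f(x)=10r^2F_{\Gamma'}(x/r)$, and rescale the queries and answers accordingly. At every query, $\|\nabla f\|>\kappa$ or $\lambda_{\min}(\nabla^2f)<-1$, so no query is optimal. The three errors are at most
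\[
C_1\kappa^2/(10J)\le\beta\kappa^2,\qquad C_1\kappa/J\le\beta\kappa,\qquad10C_1/J\le\beta .
\]
By Lemma \ref{lem:basic}, the Hessian of $f$ has Lipschitz constant at most $100n^{29/2}/\kappa\le1$, its gradient has Lipschitz constant at most $10n^8\le\sqrt\kappa$, and $f(0)-\inf f\le C\kappa^2$. In the units \eqref{eq:norm}, condition \eqref{eq:nondeg} reads $L_{\nabla f}\ge\sqrt\kappa$ and $T\ge C_0\kappa^2$. So $f$ satisfies Assumption \ref{as:f}, and the oracle is $\beta$-accurate.
\end{proof}

\end{document}
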